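# The Worst-Case Price of Network Topology in Distributed Block Kaczmarz Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed block Kaczmarz detection for massive MIMO, one estimate travels among $r$ distributed units (DUs), crossing at most one link per iteration. This paper determines how far routing and step-sizes in $[\alpha,1]$ can improve its worst-case convergence on any connected network with bidirectional links. Performance is the decay exponent of the noise-free mean-square error, over all channels on which independent uniform sampling has convergence factor at most $1-\mu$. A semidefinite program assigns a number $\Delta_\alpha$ to the network. As $\mu\to0$, the optimal exponent is $(1+o(1))\mu/\Delta_\alpha$ for unit steps ($\alpha=1$) and for free steps in $[0,1]$ ($\alpha=0$). For other $\alpha$, it is asymptotically between $4/5$ and $3$ times $\mu/\Delta_\alpha$. The guarantee is achieved without channel knowledge, while the converse allows unlimited routing memory and full channel knowledge. For unit steps on vertex-transitive networks, the optimal exponent is exactly $-\ln(1-\mu/\Delta_1)$ for every $\mu\le1/2$. In the small-$\mu$ limit, a star loses a factor below $2$ against independent sampling, whereas a ring loses about $r^2/(2\pi^2)$ with unit steps and about $r/4$ with the best steps in $[0,1]$.**

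***Index Terms*—Distributed detection, block Kaczmarz method, network topology, dynamic step-size, minimax convergence rate.**

## I. Introduction

Decentralized baseband architectures divide the antennas of a massive MIMO receiver among several DUs. The Kaczmarz method suits them because each update needs only local data and the current estimate. Its randomized versions [2], [3], however, assume that any DU can follow any other, which the wiring seldom permits.

In [1], Wang, Pan, Huang, Jin and Caire modified the randomized block Kaczmarz (RBK) method by excluding recently used DUs from the sampling. Excluding the last DU gives their CRBK algorithm, whose single-row form appears in [4]. Excluding the last $r-1$ DUs gives their distributed MCRBK detector, which circulates on a ring. They argued that longer memory improves convergence, preferred the ring order to a round-robin star order, and left the design of efficient dynamic step-sizes open. This raises a common question: on a given network, what is the best that any route and any step-size policy can guarantee?

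Earlier lower bounds concern particular orders. The cyclic order can be of order $r^2$ slower than independent sampling [5], and so can the back-and-forth order [6]. For general projections, the order $r^2$ is shown to be sharp in [7], using the slowly rotating lines of [8]. Relaxed cyclic sweeps are bounded in [9], and tight cyclic bounds are given in [10].

On the other hand, upper bounds are known for prescribed random walks. Closest to our achievability result is the analysis of Alev and Rao [11], in which the update site of a Gibbs sampler walks on a regular expander. Token algorithms [12] also relay an estimate over several hops between updates. Since memory can accelerate the mixing of a walk almost quadratically [13], one might expect a similar gain here. To our knowledge, no earlier work optimizes the Kaczmarz iteration over all routes on a network.

The contributions of this paper are as follows.

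- For every network and step range $[\alpha,1]$, we construct a protocol that needs no channel knowledge and has exponent at least $\frac45\mu/\Delta_\alpha$ for $\mu\le1/2$. The factor $\frac45$ is absent for $\alpha\in\{0,1\}$.
- We prove a converse for all routes and all step-sizes in $[\alpha,1]$. As $\mu\to0$, it matches exactly for $\alpha\in\{0,1\}$ and within an absolute constant otherwise. Against protocols that do not see the channel, two users and single-antenna DUs suffice.
- For unit steps on vertex-transitive networks, we find the optimal exponent for every $\mu\le1/2$. In this setting CRBK is worst-case optimal on the fully connected network, so longer memory cannot improve its guarantee. MCRBK is worst-case optimal on the ring, so its quadratic loss is due to the wiring.

Table I lists the resulting slowdown factors.

**TABLE I. Optimal worst-case slowdown relative to RBK as $\mu\to0$**

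| Network | Unit steps: $\Delta_1$ | Steps in $[0,1]$: $\Delta_0$ |
|---|---|---|
| Fully connected | $(r-1)/r$ | $(r-1)/r$ |
| Star | $2(r-1)/r$ | $2(r-1)^2/r^2$ |
| $\sqrt r\times\sqrt r$ mesh | $(r-1)/3$ | $2(r-1)/(3\sqrt r)$ |
| Ring | $1/(2\sin^2(\pi/r))$ | $\lfloor r^2/4\rfloor/r$ |
| Daisy-chain | $(r^2-1)/6$ | $(r^2-1)/(3r)$ |

Section II sets up the problem. Sections III and IV prove achievability and the converse. Section V treats symmetric networks, Section VI derives Table I, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Hermitian matrices carry the inner product $\langle\mathbf X,\mathbf Y\rangle=\mathrm{Tr}(\mathbf X\mathbf Y)$ and the semidefinite order $\preceq$. The entrywise product is $\circ$, and $\mathrm{Diag}(\cdot)$ is the diagonal part of a matrix.

## II. Preliminary

### A. Detection Along a Network

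DU $i$ observes $\mathbf y_i=\mathbf H_i\mathbf x+\mathbf n_i$ with $\mathbf H_i\in\mathbb C^{q\times K}$. The DUs form a connected undirected graph on $r\ge3$ vertices, with hop distances $d_{ij}$ and diameter $d_{\max}$. The iteration of [1] is

$$\mathbf x^t=\mathbf x^{t-1}+\alpha_t\mathbf H_{i_t}^\dagger(\mathbf y_{i_t}-\mathbf H_{i_t}\mathbf x^{t-1}).\tag{1}$$

Let $\mathbf P_i=\mathbf H_i^\dagger\mathbf H_i$ and $\mathbf Q_i=\mathbf I-\mathbf P_i$. Along a given route, $\mathbf x^t-\mathbf x$ is the sum of a noise response and the term

$$\mathbf e^t=(\mathbf I-\alpha_t\mathbf P_{i_t})\mathbf e^{t-1},\qquad \mathbf e^0=\mathbf x^0-\mathbf x.\tag{2}$$

We study (2) and do not analyze the noise floor.

Fix $\alpha\in[0,1]$. A sequence $(i_t,\alpha_t)_{t\ge1}$ is *admissible* if $i_{t+1}$ is equal or adjacent to $i_t$ and $\alpha_t\in[\alpha,1]$ for all $t$. A *protocol* generates an admissible sequence, possibly at random and with unlimited memory. It is *blind* if its law does not depend on the channel entries or on $\mathbf e^0$. An *informed* protocol may depend on both. The case $\alpha=0$ includes both dynamic step-size rules of [1].

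### B. The RBK Benchmark

The rate parameter in [1, Theorem 2] cannot serve as a benchmark when $q<K$. It equals $1$ whenever every block has orthonormal rows, which would imply exact recovery after one noise-free step. We use instead the exact second-moment description of RBK, as in [17].

Under independent uniform sampling with unit steps, $E[\mathbf e^t(\mathbf e^t)^H]$ evolves by the self-adjoint map

$$\mathcal S(\mathbf X)=\frac1r\sum_{i=1}^r\mathbf Q_i\mathbf X\mathbf Q_i .$$

The *gap* of the channel is $\mu(\mathbf H)=1-\|\mathcal S\|$.

The gap is comparable to the familiar quantity $\lambda=\lambda_{\min}(\frac1r\sum_i\mathbf P_i)$. The inequality $\|\mathbf Q_i\mathbf X\mathbf Q_i\|_F\le\|\mathbf Q_i\mathbf X\|_F$ gives $\mu(\mathbf H)\ge\lambda$. Testing $\mathcal S$ on $\mathbf z\mathbf z^H$, where $\mathbf z$ is an eigenvector for $\lambda$, gives $\mu(\mathbf H)\le2\lambda$.

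Define the optimal worst-case exponent by

$$R(\mu)=\sup_{\text{protocols}}\ \inf_{\mu(\mathbf H)\ge\mu,\ \mathbf e^0\ne\mathbf 0}\ \liminf_{t\to\infty}\Big(-\frac1t\ln E\|\mathbf e^t\|^2\Big),\tag{3}$$

where $K$ and $q$ are arbitrary. We write $R^{\rm bl}_\alpha$ for blind protocols and $R^{\rm in}_\alpha$ for informed ones, so $R^{\rm bl}_\alpha\le R^{\rm in}_\alpha$. For comparison, RBK without any network constraint has worst-case exponent $-\ln(1-\mu)\sim\mu$.

### C. Two Semidefinite Programs

Put

$$s_{ij}=1+\alpha(d_{ij}-1),\qquad c_{ij}=d_{ij}s_{ij}=(1-\alpha)d_{ij}+\alpha d_{ij}^2 .$$

For points $\mathbf u_1,\dots,\mathbf u_r$ in a real Euclidean space, let $D(\mathbf u)=r^{-2}\sum_{i,j}\|\mathbf u_i-\mathbf u_j\|^2$. If the points are centered, meaning that $\sum_i\mathbf u_i=\mathbf 0$, then $D(\mathbf u)=\frac2r\sum_i\|\mathbf u_i\|^2$. Define

$$\Delta_\alpha=\max\{D(\mathbf u):\ \|\mathbf u_i-\mathbf u_j\|^2\le c_{ij}\text{ for all }i,j\}.\tag{4}$$

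For $\alpha=1$, only the constraints on links matter, and (4) is the known maximum variance unfolding problem. Its dual [15], [16] is Fiedler's absolute algebraic connectivity [14]. Namely, $2/(r\Delta_1)$ is the largest second Laplacian eigenvalue over nonnegative link weights of sum one.

The second program also depends on $\mu\in(0,1/2]$. Let $\mathcal K_\mu$ be the convex cone of real symmetric $r\times r$ matrices $\boldsymbol\Gamma$ that have nonnegative entries and satisfy

$$\mathbf 0\preceq\boldsymbol\Gamma\preceq r(1-\mu)\,\mathrm{Diag}(\boldsymbol\Gamma).$$

Define

$$\varepsilon_\alpha(\mu)=\min_{\boldsymbol\Gamma\in\mathcal K_\mu,\ \Gamma_{ii}=1}\ \max_{i\ne j}\frac{1-\Gamma_{ij}}{c_{ij}}.\tag{5}$$

Then

$$\mu/\Delta_\alpha\le\varepsilon_\alpha(\mu)\le3/4.\tag{6}$$

For the upper bound, set all off-diagonal entries to $1/4$. For the lower bound, write an optimal $\boldsymbol\Gamma$ as the Gram matrix of unit vectors $\mathbf m_i$. They satisfy $D(\mathbf m)\ge2\mu$ and $\|\mathbf m_i-\mathbf m_j\|^2\le2\varepsilon_\alpha(\mu)c_{ij}$, so (4) applies after rescaling.

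Throughout, we use the constants

$$(a,b)=\begin{cases}(1,1),&\alpha\in\{0,1\},\\ (5/4,\,3),&0<\alpha<1.\end{cases}$$

## III. Blind Relay Protocols

Take weights $w_{ij}\ge0$, $i\ne j$, of total sum one, such that $\pi_i:=\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$.

**Algorithm 1 (relay protocol).**

1. Draw the first *anchor* DU from $\pi$ and apply (1) there with step-size $1$.
2. From anchor $i$, draw the next anchor $j$ with probability $w_{ij}/\pi_i$.
3. Follow a fixed shortest path to $j$, using step-size $\alpha$ at its interior DUs and $1$ at $j$. Return to step 2.

Let $\mathbf T_{ij}$ be the matrix that multiplies the error during step 3. The first lemma extracts all that we need from the channel, and the second controls one relay.

**Lemma 1.** *Let $\mu(\mathbf H)\ge\mu$, and let $\mathbf M_i=\mathbf Q_i\mathbf M_i\mathbf Q_i\succeq\mathbf 0$ for all $i$. Then the matrix $\Gamma_{ij}=\langle\mathbf M_i,\mathbf M_j\rangle$ belongs to $\mathcal K_\mu$.*

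*Proof.* It is a Gram matrix with nonnegative entries. For real $\xi_i$, put $\mathbf X=\sum_i\xi_i\mathbf M_i$. Since $\sum_i\|\mathbf Q_i\mathbf X\mathbf Q_i\|_F^2=r\langle\mathbf X,\mathcal S(\mathbf X)\rangle$, the Cauchy–Schwarz inequality gives

$$\|\mathbf X\|_F^2=\sum_i\xi_i\langle\mathbf M_i,\mathbf Q_i\mathbf X\mathbf Q_i\rangle\le\Big(\sum_i\xi_i^2\Gamma_{ii}\Big)^{1/2}\sqrt{r(1-\mu)}\,\|\mathbf X\|_F .$$

This is the required upper bound on $\boldsymbol\Gamma$. □

**Lemma 2.** *For matrices as in Lemma 1 and $i\ne j$,*

$$2\langle\mathbf M_j,\mathbf T_{ij}\mathbf M_i\mathbf T_{ij}^H\rangle\le\Psi_{ij}(\boldsymbol\Gamma):=\Gamma_{ii}+\Gamma_{jj}-\frac{\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}}{a\,s_{ij}}.\tag{7}$$

*Proof.* Let $d=d_{ij}$ and $\mathbf X_0=\mathbf M_i$. For $1\le k<d$, let $\mathbf X_k=(\mathbf I-\alpha\mathbf P)\mathbf X_{k-1}(\mathbf I-\alpha\mathbf P)$, where $\mathbf P$ belongs to the $k$th interior DU.

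Each of these maps is self-adjoint with spectrum in $[y^2,1]$, where $y=1-\alpha$. For $\xi$ in this interval, $(1-\xi)^2\le\zeta(1-\xi^2)$ with

$$\zeta=\frac{1-y^2}{1+y^2}=\alpha\,\frac{1+y}{1+y^2}\le a\alpha .$$

Hence $\|\mathbf X_{k-1}-\mathbf X_k\|_F^2\le\zeta g_k$, where $g_k=\|\mathbf X_{k-1}\|_F^2-\|\mathbf X_k\|_F^2$. The triangle and Cauchy–Schwarz inequalities now give

$$\|\mathbf M_i-\mathbf M_j\|_F^2\le\big(1+\zeta(d-1)\big)\Big(\sum_kg_k+\|\mathbf X_{d-1}-\mathbf M_j\|_F^2\Big).$$

The first factor is at most $as_{ij}$. The second equals $\Gamma_{ii}+\Gamma_{jj}-2\langle\mathbf M_j,\mathbf X_{d-1}\rangle$. Finally, $\langle\mathbf M_j,\mathbf X_{d-1}\rangle=\langle\mathbf M_j,\mathbf Q_j\mathbf X_{d-1}\mathbf Q_j\rangle$, which is the inner product in (7). □

**Lemma 3.** *Suppose that $0<\rho<1$ and*

$$\sum_{i\ne j}w_{ij}\big[\rho^{-d_{ij}}\Psi_{ij}(\boldsymbol\Gamma)-\Gamma_{ii}-\Gamma_{jj}\big]\le0\quad\text{for all }\boldsymbol\Gamma\in\mathcal K_\mu.\tag{8}$$

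*Then, on every channel with $\mu(\mathbf H)\ge\mu$ and for every $t\ge1$, Algorithm 1 satisfies*

$$E\|\mathbf e^t\|^2\le3\sqrt K\,(t+1)\,\rho^{\,t-d_{\max}}\|\mathbf e^0\|^2.\tag{9}$$

*Proof.* Let $1=\tau_0<\tau_1<\cdots$ be the anchor times, and put $z=t/(t+1)$. Define $\mathbf M_i$ by

$$\pi_i\mathbf M_i=\sum_{n=0}^tz^nE\big[\rho^{1-\tau_n}\,\mathbb 1\{i_{\tau_n}=i\}\,\mathbf e^{\tau_n}(\mathbf e^{\tau_n})^H\big],$$

with $\mathbf M_i=\mathbf 0$ if $\pi_i=0$. Anchors use unit steps, so Lemmas 1 and 2 apply to these matrices. Conditioning on the previous anchor gives

$$\pi_j\mathbf M_j\preceq\pi_j\mathbf Q_j\mathbf e^0(\mathbf e^0)^H\mathbf Q_j+z\sum_iw_{ij}\rho^{-d_{ij}}\mathbf T_{ij}\mathbf M_i\mathbf T_{ij}^H .$$

Take the inner product with $\mathbf M_j\succeq\mathbf 0$ and sum over $j$. With $m^2=\sum_j\pi_j\|\mathbf M_j\|_F^2$, inequalities (7) and (8) yield $m^2\le m\|\mathbf e^0\|^2+zm^2$. Thus $m\le(t+1)\|\mathbf e^0\|^2$, and

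$$\sum_{n=0}^tz^nE\big[\rho^{1-\tau_n}\|\mathbf e^{\tau_n}\|^2\big]=\sum_i\pi_i\mathrm{Tr}\,\mathbf M_i\le\sqrt K\,(t+1)\|\mathbf e^0\|^2.$$

The last anchor time $\tau_n\le t$ satisfies $n\le t$, $\tau_n-1\ge t-d_{\max}$ and $\|\mathbf e^{\tau_n}\|\ge\|\mathbf e^t\|$. The left side is therefore at least $z^t\rho^{d_{\max}-t}E\|\mathbf e^t\|^2$. Since $z^{-t}<3$, (9) follows. □

It remains to find one set of weights that works for every channel.

**Theorem 1.** *For $0<\mu\le1/2$, there are symmetric weights, depending only on the network, $\alpha$ and $\mu$, for which (9) holds with $\rho=1-\varepsilon_\alpha(\mu)/a$. Consequently,*

$$R^{\rm bl}_\alpha(\mu)\ge-\ln\Big(1-\frac{\varepsilon_\alpha(\mu)}a\Big)\ge-\ln\Big(1-\frac{\mu}{a\Delta_\alpha}\Big).\tag{10}$$

*For $\alpha=1$, the route can be a reversible Markov chain on the links.*

*Proof.* Write $\varepsilon=\varepsilon_\alpha(\mu)$. We first show that each $\boldsymbol\Gamma\in\mathcal K_\mu$ makes some bracket in (8) nonpositive.

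If $\Gamma_{ii}=0$, take a neighbor $j$ of $i$. Then $\Gamma_{ij}=0$ and $\Psi_{ij}=(1-1/a)\Gamma_{jj}\le\rho\Gamma_{jj}$.

Otherwise, the matrix $\widehat\Gamma_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$ is feasible in (5), so some pair has $1-\widehat\Gamma_{ij}\ge\varepsilon c_{ij}$. Since $2\Gamma_{ij}\le\widehat\Gamma_{ij}(\Gamma_{ii}+\Gamma_{jj})$, this pair satisfies

$$\Psi_{ij}\le(1-\varepsilon d_{ij}/a)(\Gamma_{ii}+\Gamma_{jj})\le\rho^{d_{ij}}(\Gamma_{ii}+\Gamma_{jj}),$$

where the last step is Bernoulli's inequality.

The left side of (8) is bilinear in $w$ and $\boldsymbol\Gamma$, and its brackets are symmetric in $i,j$. Apply the minimax theorem to the symmetric weights of sum one and the compact convex set $\{\boldsymbol\Gamma\in\mathcal K_\mu:\mathrm{Tr}\,\boldsymbol\Gamma=1\}$. It provides a single $w$ satisfying (8). Lemma 3 and (6) then give (10).

For $\alpha=1$, the triangle inequality for the Gram vectors of $\widehat{\boldsymbol\Gamma}$ shows that $(1-\widehat\Gamma_{ij})/d_{ij}^2$ is maximal on a link. The same argument therefore works with weights restricted to links. □

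## IV. Converse for Arbitrary Routes and Step-Sizes

### A. Null-Line Channels

Our hard channels extend the rotating lines of [7], [8] to arbitrary networks. Given real unit vectors $\mathbf v_1,\dots,\mathbf v_r\in\mathbb R^K$, let $\mathbf H_i$ have $q=K-1$ orthonormal rows orthogonal to $\mathbf v_i$. We call this a *null-line channel*. Here $\mathbf Q_i=\mathbf v_i\mathbf v_i^T$ and $\mathcal S(\mathbf X)=\frac1r\sum_i\langle\mathbf Q_i,\mathbf X\rangle\mathbf Q_i$. Hence

$$\mu(\mathbf H)=1-\|\mathbf F\|/r,\qquad F_{ij}=(\mathbf v_i^T\mathbf v_j)^2.\tag{11}$$

To handle arbitrary step-sizes, we regard a relaxed step as the average of a full step and no step. Fix an admissible sequence of length $T$, and *mark* each time $t$ independently with probability $\alpha_t$. Let $\nu_{ij}$ be the expected number of pairs of consecutive marked times at which the route is at $i$ and then at $j$.

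**Lemma 4.** *Every admissible sequence satisfies*

$$\sum_{i,j}\nu_{ij}c_{ij}\le bT.\tag{12}$$

*Suppose also that a null-line channel has $\mathbf v_i^T\mathbf v_j\ge\exp(-\ell_{ij}/2)$ with $0\le\ell_{ij}\le1$ for all $i,j$. Then, for $\mathbf e^0=\mathbf v_1$,*

$$\|\mathbf e^T\|^2\ge\exp\Big(-2-\sum_{i,j}\nu_{ij}\ell_{ij}\Big).\tag{13}$$

*Proof.* Two consecutive marked times that are $g$ apart have $d_{ij}\le g$, so $c_{ij}\le g(1+\alpha(g-1))$. Charge $1+\alpha(g-1)$ to each of the $g$ transitions between them. For $\alpha=0$, this proves (12).

For $\alpha>0$, consider the transition from $t$ to $t+1$. If it is charged, then $g-1$ is the length of the unmarked run ending at $t$ plus that of the unmarked run starting at $t+1$. Each length has mean at most $\sum_{k\ge1}(1-\alpha)^k=(1-\alpha)/\alpha$. The expected charge is thus at most $3-2\alpha\le b$, which proves (12).

Next, $\mathbf I-\alpha_t\mathbf P_{i_t}=(1-\alpha_t)\mathbf I+\alpha_t\mathbf Q_{i_t}$. Let $j_1,\dots,j_n$ be the DUs at the marked times, and set $j_0=j_{n+1}=1$. Expanding the product in (2) gives

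$$\|\mathbf e^T\|\ge\mathbf v_1^T\mathbf e^T=E\prod_{k=0}^n\mathbf v_{j_k}^T\mathbf v_{j_{k+1}}\ge E\exp\Big(-1-\frac12\sum_{k=1}^{n-1}\ell_{j_kj_{k+1}}\Big).$$

Apply Jensen's inequality and square to obtain (13). □

### B. The Sharp Bound for Small Gaps

For centered points with $D(\mathbf u)>0$, put

$$\chi(\mathbf u)=\max_{i\ne j}\frac{2(\|\mathbf u_i\|^2+\|\mathbf u_j\|^2)}{D(\mathbf u)}\le r .$$

**Lemma 5.** *Let $\mathbf u_i\in\mathbb R^n$ be centered with $D(\mathbf u)>0$. Let $\chi\ge\chi(\mathbf u)$ and $0<\mu\le1/(4\chi)$. There is a null-line channel with $K=n+1$ and $\mu(\mathbf H)\ge\mu$ that satisfies the hypothesis of (13) with*

$$\ell_{ij}=(1+7\chi\mu)\,\mu\,\|\mathbf u_i-\mathbf u_j\|^2/D(\mathbf u).$$

*Proof.* Put $x=\chi\mu\le1/4$ and $\theta=\mu(1+4x)\le2\mu$. Define

$$\mathbf p_i=\sqrt{\theta/D(\mathbf u)}\,\mathbf u_i,\qquad \mathbf v_i=\frac{(1,\mathbf p_i)}{\sqrt{1+\|\mathbf p_i\|^2}},\qquad \delta_{ij}=\|\mathbf p_i-\mathbf p_j\|^2 .$$

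For $i\ne j$, we have $\|\mathbf p_i\|^2+\|\mathbf p_j\|^2\le x$ and $\delta_{ij}\le2x$. Projection onto the unit ball is nonexpansive, so

$$\mathbf v_i^T\mathbf v_j\ge1-\frac{\delta_{ij}}2\ge\exp\Big(-\frac{\delta_{ij}}{2(1-x)}\Big)\ge\exp(-\ell_{ij}/2).$$

The last step uses $(1+4x)/(1-x)\le1+7x$. Also, $\ell_{ij}\le(1+7x)x<1$.

To bound the gap, note that $F_{ij}\ge(1-x)^2\ge1-2x$ and

$$1-F_{ij}=\frac{\delta_{ij}+\|\mathbf p_i\|^2\|\mathbf p_j\|^2-(\mathbf p_i^T\mathbf p_j)^2}{(1+\|\mathbf p_i\|^2)(1+\|\mathbf p_j\|^2)}\ge(1-x)\delta_{ij}.$$

Therefore $1-F_{ij}^2\ge2(1-x)^2\delta_{ij}\ge2(1-2x)\delta_{ij}$. The average of $\delta_{ij}$ over all $i,j$ is $\theta$, and $(1-2x)\theta\ge\mu$. It follows that

$$\|\mathbf F\|^2/r^2\le\|\mathbf F\|_F^2/r^2\le1-2\mu\le(1-\mu)^2,$$

and (11) completes the proof. □

**Theorem 2.** *Let $\mathbf u$ be a centered maximizer of (4), and let $\chi=\chi(\mathbf u)\le r$.*

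*(i) For $0<\mu\le1/(4\chi)$, there are a channel with $K\le r$, $q=K-1$ and $\mu(\mathbf H)\ge\mu$, and a unit vector $\mathbf e^0$, such that every admissible sequence satisfies, for all $T$,*

$$\|\mathbf e^T\|^2\ge\exp\Big(-2-(1+7\chi\mu)\frac{b\mu T}{\Delta_\alpha}\Big).\tag{14}$$

*(ii) For $0<\mu\le1/(4r)$ and every blind protocol, there are a channel with $K=2$, $q=1$ and $\mu(\mathbf H)\ge\mu$, and a unit vector $\mathbf e^0$, such that $E\|\mathbf e^T\|^2$ obeys the bound (14), with $r$ in place of $\chi$, for infinitely many $T$.*

*Proof.* The centered points span at most $r-1$ dimensions. Apply Lemma 5 in their span. Since $\|\mathbf u_i-\mathbf u_j\|^2\le c_{ij}$ and $D(\mathbf u)=\Delta_\alpha$, Lemma 4 gives (i).

For (ii), split $\mathbf u$ into its nonzero scalar coordinates $u^{(k)}$. Lemma 5 with $n=1$ and $\chi=r$ turns each coordinate into a channel with $K=2$ and $q=1$. Let $\bar\nu_{ij}$ be the average of $\nu_{ij}$ over the randomness of the protocol. By blindness, it is the same for all these channels. We have

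$$\sum_k\sum_{i,j}\bar\nu_{ij}\big(u^{(k)}_i-u^{(k)}_j\big)^2\le bT,\qquad\sum_kD(u^{(k)})=\Delta_\alpha .$$

For each $T$, some $k$ therefore has inner sum at most $bT\,D(u^{(k)})/\Delta_\alpha$. Inequality (13) and Jensen's inequality give the claimed bound on that channel. One of the finitely many $k$ occurs for infinitely many $T$. □

Combining Theorems 1 and 2 gives the main result.

**Corollary 1.** *On every connected network, for $0<\mu\le1/(4r)$,*

$$\frac{\mu}{a\Delta_\alpha}\le R^{\rm bl}_\alpha(\mu)\le R^{\rm in}_\alpha(\mu)\le(1+7r\mu)\frac{b\mu}{\Delta_\alpha}.\tag{15}$$

*In particular, for $\alpha\in\{0,1\}$, both exponents equal $(1+O(r\mu))\mu/\Delta_\alpha$.*

With unit steps, memory and channel knowledge therefore give no first-order worst-case gain over a reversible Markov chain. With steps in $[0,1]$, the first-order optimum is attained using only the values $0$ and $1$.

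### C. A Bound for Larger Gaps

Program (5) gives a converse whose range does not shrink with $r$.

**Theorem 3.** *On every connected network, for $0<\mu\le1/4$,*

$$\varepsilon_\alpha(\mu)/a\le R^{\rm bl}_\alpha(\mu)\le R^{\rm in}_\alpha(\mu)\le(b\ln2)\,\varepsilon_\alpha(2\mu).$$

*Proof.* Only the last inequality is new. Let $\boldsymbol\Gamma$ attain $\varepsilon_\alpha(2\mu)$. By the Schur product theorem, the matrix with entries $2^{-(1-\Gamma_{ij})/2}$ is positive semidefinite. It is thus the Gram matrix of unit vectors $\mathbf v_i\in\mathbb R^r$. Their null-line channel has

$$\mathbf F=\frac12\sum_{n\ge0}\frac{(\ln2)^n}{n!}\,\boldsymbol\Gamma^{\circ n}.$$

For $n\ge1$, the relation $(\|\boldsymbol\Gamma\|\mathbf I-\boldsymbol\Gamma)\circ\boldsymbol\Gamma^{\circ(n-1)}\succeq\mathbf 0$ gives $\|\boldsymbol\Gamma^{\circ n}\|\le\|\boldsymbol\Gamma\|\le r(1-2\mu)$. Hence

$$\|\mathbf F\|\le\frac r2+\frac r2(1-2\mu)=r(1-\mu),$$

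so $\mu(\mathbf H)\ge\mu$. Apply Lemma 4 with $\ell_{ij}=(\ln2)(1-\Gamma_{ij})\le(\ln2)\,\varepsilon_\alpha(2\mu)c_{ij}$. □

## V. The Exact Exponent on Symmetric Networks

On a vertex-transitive network, the error term in (15) can be removed for unit steps. The proof uses the classical construction of isoclinic subspaces from anticommuting matrices; see, for example, [18].

**Theorem 4.** *On a vertex-transitive network, for $0<\mu\le1/2$,*

$$R^{\rm bl}_1(\mu)=R^{\rm in}_1(\mu)=-\ln(1-\mu/\Delta_1).\tag{16}$$

*Proof.* Achievability is (10). For the converse, take a centered maximizer $\mathbf u$ of (4), and let $\mathcal A$ be the automorphism group of the network. Replace $\mathbf u_i$ by $|\mathcal A|^{-1/2}(\mathbf u_{\sigma(i)})_{\sigma\in\mathcal A}$. The result is a centered maximizer in some $\mathbb R^n$ with $\|\mathbf u_i\|^2=\Delta_1/2$ for all $i$. Thus

$$\mathbf g_i=\big(\sqrt{1-2\mu},\ 2\sqrt{\mu/\Delta_1}\,\mathbf u_i\big)$$

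is a unit vector.

Choose pairwise anticommuting Hermitian matrices $\boldsymbol\Sigma_0,\dots,\boldsymbol\Sigma_n$ with $\boldsymbol\Sigma_k^2=\mathbf I$, for instance tensor products of Pauli matrices. Put

$$\mathbf N_i=\sum_kg_{ik}\boldsymbol\Sigma_k,\qquad\mathbf Q_i=\frac{\mathbf I+\mathbf N_i}2.$$

Each $\mathbf N_i$ is a traceless involution, so the projections $\mathbf Q_i$ define a channel with $q=K/2$. Multiplying $\mathbf N_i\mathbf N_j+\mathbf N_j\mathbf N_i=2\,\mathbf g_i^T\mathbf g_j\,\mathbf I$ by $\mathbf Q_i$ on both sides gives

$$\mathbf Q_i\mathbf Q_j\mathbf Q_i=\frac{1+\mathbf g_i^T\mathbf g_j}2\,\mathbf Q_i=\Big(1-\frac\mu{\Delta_1}\|\mathbf u_i-\mathbf u_j\|^2\Big)\mathbf Q_i.\tag{17}$$

After the first iteration, every admissible step therefore retains at least the fraction $1-\mu/\Delta_1$ of the squared error. Choose $\mathbf e^0$ outside the kernels of all $\mathbf Q_i$, so that the first iteration leaves a nonzero error.

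It remains to compute the gap. The matrix $\bar{\mathbf Q}=\frac1r\sum_j\mathbf Q_j=\frac12(\mathbf I+\sqrt{1-2\mu}\,\boldsymbol\Sigma_0)$ is positive definite. Since $\frac1r\sum_j\|\mathbf u_i-\mathbf u_j\|^2=\Delta_1$ for every $i$, (17) gives $\mathcal S(\bar{\mathbf Q})=(1-\mu)\bar{\mathbf Q}$. Every Hermitian matrix lies between two multiples of $\bar{\mathbf Q}$, and $\mathcal S$ preserves the semidefinite order. Its spectral radius is therefore $1-\mu$, and self-adjointness gives $\mu(\mathbf H)=\mu$. □

**Corollary 2.** *For $0<\mu\le1/2$, CRBK with uniform sampling attains (16) on the fully connected network, and the cyclic MCRBK order with unit steps attains (16) on the ring.*

*Proof.* With a uniformly random start, both are instances of Algorithm 1 with $\pi_i=1/r$ and weights on links. Fixing the start changes (9) by a factor of at most $r$.

Let $W_{ij}=r(w_{ij}+w_{ji})/2$, and let $\omega$ be the second largest eigenvalue of this stochastic matrix. Condition (8) reads $\mathrm{Tr}(\mathbf W\boldsymbol\Gamma)\le\rho\,\mathrm{Tr}\,\boldsymbol\Gamma$. We have

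$$\mathbf W\preceq\omega\mathbf I+(1-\omega)\frac{\mathbf 1\mathbf 1^T}r,\qquad\mathbf 1^T\boldsymbol\Gamma\mathbf 1\le r(1-\mu)\,\mathrm{Tr}\,\boldsymbol\Gamma,$$

so the condition holds with $\rho=1-(1-\omega)\mu$. For CRBK, $1-\omega=r/(r-1)$. For the cyclic order, $1-\omega=2\sin^2(\pi/r)$. Section VI shows that each value equals $1/\Delta_1$. □

## VI. Applications to Common Architectures

### A. Unit Steps

For $\alpha=1$, program (4) requires only that linked DUs be at distance at most one.

- *Fully connected network and daisy-chain.* The regular simplex and the embedding $u_i=i$, respectively, make every constraint in (4) tight.
- *Star.* We have $D(\mathbf u)\le\frac2r\sum_i\|\mathbf u_i-\mathbf u_{\rm hub}\|^2\le2(r-1)/r$. Equality holds when the leaves are evenly spaced on a unit circle around the hub.
- *Ring.* For centered points, the Laplacian spectrum gives $4\sin^2(\pi/r)\sum_i\|\mathbf u_i\|^2\le\sum_i\|\mathbf u_i-\mathbf u_{i+1}\|^2\le r$. The regular polygon attains equality.
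- *Mesh.* The variance is at most the mean row variance plus the mean column variance. The daisy-chain value then gives $D(\mathbf u)\le(r-1)/3$, which the integer grid attains.

These values form the $\Delta_1$ column of Table I. A well-routed star thus has a worst-case exponent of order $r^2$ times that of any unit-step route on the ring. This compares the best routes on the two networks, and makes no claim about the round-robin star order in [1].

### B. Dynamic Step-Sizes

By (4), $\Delta_0$ is at most the mean hop distance $r^{-2}\sum_{i,j}d_{ij}$. Equality holds whenever some points satisfy $\|\mathbf u_i-\mathbf u_j\|^2=d_{ij}$ for all pairs. Such points exist for all five networks.

- On a tree, use the indicator vector of the links between a fixed root and $i$.
- On the mesh, concatenate two daisy-chain embeddings.
- On the ring, use $2^{-1/2}$ times the indicator of the $\lfloor r/2\rfloor$ consecutive DUs starting at $i$.
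- On the fully connected network, use the regular simplex.

Computing the mean distances gives the $\Delta_0$ column of Table I.

For intermediate $\alpha$, concatenate maximizers for $\Delta_0$ and $\Delta_1$, scaled by $\sqrt{1-\alpha}$ and $\sqrt\alpha$. Together with the constraints in (4), this gives

$$(1-\alpha)\Delta_0+\alpha\Delta_1\le\Delta_\alpha\le\frac1{r^2}\sum_{i,j}c_{ij}.\tag{18}$$

Hence $\Delta_\alpha=\Theta(r+\alpha r^2)$ on the ring and the daisy-chain. Reducing their quadratic loss to a linear one requires allowing step-sizes of order $1/r$. No policy with steps in $[0,1]$ removes the linear loss.

For the networks of Table I, these conclusions do not require $\mu$ to shrink with $r$. Centered feasible points satisfy $\|\mathbf u_i\|^2\le\max_jc_{ij}$, so (18) and Table I give

$$\chi\le4\max\{d_{\max}/\Delta_0,\ d_{\max}^2/\Delta_1\}\le48 .$$

Theorem 2(i) therefore applies to them for all $\mu\le1/192$.

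## VII. Conclusion

For block Kaczmarz detection with one traveling estimate and step-sizes in $[\alpha,1]$, the worst-case slowdown caused by the network is governed by the semidefinite program $\Delta_\alpha$. As $\mu\to0$, this description is exact for $\alpha\in\{0,1\}$ and accurate within absolute constants otherwise. For unit steps on vertex-transitive networks, it is exact for all $\mu\le1/2$.

The exact constant for $0<\alpha<1$ remains open. The results concern the noise-free error on worst-case channels, so they do not rank architectures under i.i.d. Rayleigh fading. Noise floors, over-relaxation and DUs that store auxiliary vectors are also outside their scope.

## References

[1] Z. Wang, C. Pan, Y. Huang, S. Jin, and G. Caire, "Randomized iterative algorithms for distributed massive MIMO detection," *IEEE Trans. Signal Process.*, 2025, DOI 10.1109/TSP.2025.3558930.

[2] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, 2009.

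[3] D. Needell and J. A. Tropp, "Paved with good intentions: Analysis of a randomized block Kaczmarz method," *Linear Algebra Appl.*, vol. 441, 2014.

[4] Y. Yaniv, J. D. Moorman, W. Swartworth, T. Tu, D. Landis, and D. Needell, "Selectable set randomized Kaczmarz," arXiv:2110.04703.

[5] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," arXiv:1604.07130.

[6] P. Xiao, Z. Xiao, and R. Sun, "Understanding limitation of two symmetrized orders by worst-case complexity," arXiv:1910.04366.

[7] J. Gaitonde and E. Mossel, "Comparison theorems for the mixing times of systematic and random scan dynamics," arXiv:2410.11136.

[8] B. Recht and C. Ré, "Toward a noncommutative arithmetic-geometric mean inequality: Conjectures, case-studies, and consequences," in *Proc. COLT*, 2012.

[9] P. Oswald and W. Zhou, "Convergence analysis for Kaczmarz-type methods in a Hilbert space framework," *Linear Algebra Appl.*, vol. 478, 2015.

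[10] R. Yu and J. Diakonikolas, "Tight convergence bounds for the classical Kaczmarz method," arXiv:2609.32034.

[11] V. L. Alev and S. Rao, "Expanderizing higher order random walks," preprint, 2024.

[12] H. Hendrikx, "A principled framework for the design and analysis of token algorithms," arXiv:2205.15015.

[13] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. STOC*, 1999.

[14] M. Fiedler, "Absolute algebraic connectivity of trees," *Linear Multilinear Algebra*, vol. 26, 1990.

[15] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Rev.*, vol. 48, 2006.

[16] F. Göring, C. Helmberg, and M. Wappler, "Embedded in the shadow of the separator," *SIAM J. Optim.*, vol. 19, 2008.

[17] A. Agaskar, C. Wang, and Y. M. Lu, "Randomized Kaczmarz algorithms: Exact MSE analysis and optimal sampling probabilities," in *Proc. IEEE GlobalSIP*, 2014.

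[18] P. W. H. Lemmens and J. J. Seidel, "Equi-isoclinic subspaces of Euclidean spaces," *Indag. Math.*, 1973.
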